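\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\EE}{\mathsf{E}}

\title[A short proof of the characterization of $\ell_2$-optimal dictionaries]{A Short Proof of the Characterization of Optimal Dictionaries for Least Squares Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
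A dictionary is a finite family of vectors whose linear combinations represent the samples of a random vector. For arbitrarily prescribed lengths of these vectors, Sheriff and Chatterjee determined all dictionaries that minimize the mean squared norm of the coefficients. We give a short, self-contained proof of their theorem, including the construction in polynomial time. The proof completes a square, using a matrix obtained by Gram--Schmidt orthogonalization of the dictionary. The optimal value, the optimal dictionaries and the optimal coefficients are all read off from the resulting identity.
\end{abstract}

\maketitle

\section{Introduction}

A small example shows the idea of this article. Let $V$ be a random vector in the plane with mean zero and identity covariance. Write $V=r_1d_1+r_2d_2$, where $\norm{d_1}^2=4$, $\norm{d_2}^2=1$, and $\theta$ is the angle between $d_1$ and $d_2$. The component of $V$ orthogonal to $d_1$ has to be supplied by $d_2$ alone, so $\EE[r_2^2]=1/\sin^2\theta$. Likewise $\EE[r_1^2]=1/(4\sin^2\theta)$, and the least value of $\EE[r_1^2+r_2^2]$ is $5/4$. Had the total squared length been shared equally, the least value would have been $4/5$. The loss occurs because a long vector is of no use outside its own span. In general the $k$ longest vectors reach at most $k$ dimensions, and we shall turn this remark into a sharp lower bound on the cost.

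Costs of this kind arise in control. To steer a linear system from the origin to a random target is to represent the target by the columns of the reachability matrix, and the squared norm of the coefficients is the energy spent. With this motivation, Sheriff and Chatterjee asked for the \emph{$\ell_2$-optimal dictionaries}: the families of vectors of given lengths for which the mean energy is least. They settled the case of unit lengths in \cite{SC17a} and the general case in \cite[Theorems 2.1 and 2.3]{SC17b}.

The proof in \cite{SC17b}, the only one of the general case known to us, is a chain of reductions. The Schur--Horn theorem replaces dictionaries by positive definite matrices. A second use of that theorem and a linear program over a permutation polytope replace matrices by their spectra. The problem for the spectrum is solved through strong duality and the KKT conditions, and further lemmas deal with ties between eigenvalues. Singular covariances require a reduction to a subspace, and the best origin for the representation is located with Wielandt's inequality.

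We replace this chain by the single identity \eqref{eq:identity}. It expresses the excess of the cost of any representation over the claimed minimum as a sum of three nonnegative terms.
\begin{itemize}[leftmargin=*]
\item The identity holds for nonlinear schemes of representation and for singular covariances, so neither needs a preliminary reduction.
\item The answer is stated in terms of a quadratic program. The identity proves the optimality of a dictionary and of a point of that program at the same time, with no duality theorem or optimality conditions.
\item Setting the three terms to zero gives all optimal dictionaries and schemes. It also gives a new form of the characterization, \eqref{eq:weighted}, which involves no choice of eigenvectors.
\end{itemize}

Beyond the spectral theorem and Gram--Schmidt orthogonalization we use three elementary lemmas. We prove them in full, but they are not new. The first is the constructive half of the Schur--Horn theorem \cite{Hor54}. Its proof by plane rotations follows Chan and Li \cite{CL83} and Dhillon, Heath, Sustik and Tropp \cite{DHST05}, and such rotations are also used in \cite{SC17b}. The second is the symmetric form of von Neumann's trace inequality, with Theobald's case of equality \cite{The75}; we prove it by the known method of summation by parts, cf.\ \cite{Gri91}. The third records two properties of the minimum lower sets rule of isotonic regression \cite{BBBB72}. Rules of this type solve related spectral problems in \cite{VA02,PS09}.

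The closest relative of our lower bound is the factorization formula for weighted nuclear norms of Iglesias, Olsson and Valtonen \"Ornhag \cite{IOV20}, which they prove with superstochastic matrices and Birkhoff's theorem. The inequality \eqref{eq:lower} could be deduced from that formula. Our contribution is the direct identity behind the inequality, and the derivation of the whole characterization from it.

Section \ref{s:problem} states the problem, the theorems and the algorithm. The three lemmas are collected in Section \ref{s:tools}. The theorems are proved in Section \ref{s:main} and the lemmas in Section \ref{s:aux}.

\subsection*{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $A^+$ for the Moore--Penrose inverse of $A$. For a sequence $(a_i)$ and a set $B$ of indices, $a(B)\Let\sum_{i\in B}a_i$. The \emph{blocks} of a non-decreasing sequence $(x_i)_{i=1}^m$ are the maximal intervals of $\{1,\dots,m\}$ on which it is constant.

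\section{The $\ell_2$-optimal dictionary problem and its solution}\label{s:problem}

Let $V$ be a random vector in $\R^n$ with $\EE\norm{V}^2<\infty$, and fix $\alpha_1\ge\dots\ge\alpha_K>0$. A \emph{dictionary} is a matrix $D=(d_1\ \cdots\ d_K)\in\R^{n\times K}$ with $\norm{d_i}^2=\alpha_i$ for all $i$. A \emph{scheme} is a Borel map $f:\R^n\to\R^K$. The $\ell_2$-optimal dictionary problem, over constants $c\in\R^n$, dictionaries and schemes, is
\begin{equation}\label{eq:problem}
\begin{aligned}
&\underset{c,\,D,\,f}{\text{minimize}} && \EE\norm{f(V)}^2\\
&\text{subject to} && V-c=Df(V)\quad\text{almost surely}.
\end{aligned}
\end{equation}
Since $\image(D)$ is closed, the constraint forces it to contain the support of $V-c$, as is required in \cite{SC17b}. A dictionary is \emph{optimal} if it is part of an optimal solution.

The solution is expressed through a positive semidefinite matrix $\Sigma$ of rank $m$, where $1\le m\le K$. In Step I it is the second moment of $V$, and in Step II the variance. Let $\sigma_1\ge\dots\ge\sigma_m$ be its positive eigenvalues and $s_i\Let\sqrt{\sigma_i}$. Put $\alpha_i'\Let\alpha_i$ for $i<m$ and $\alpha_m'\Let\alpha_m+\dots+\alpha_K$, and consider the quadratic program
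\begin{equation}\label{eq:QP}
\begin{aligned}
&\text{minimize} && \varphi(x)\Let\sum_{i=1}^m\bigl(\alpha_i'x_i^2-2s_ix_i\bigr)\\
&\text{subject to} && x\in\cone\Let\{x\in\R^m\mid 0\le x_1\le\dots\le x_m\}.
\end{aligned}
\end{equation}
Throughout, \emph{we set $s_i\Let0$ and $x_i\Let x_m$ for $i>m$}. With this convention,
\begin{equation}\label{eq:phi}
\varphi(x)=\sum_{i=1}^K\alpha_ix_i^2-2\sum_{i=1}^ns_ix_i .
\end{equation}

\subsection{Step I: $c=0$}

\begin{theorem}\label{t:one}
Let $\Sigma\Let\EE[VV^\top]$, and consider \eqref{eq:problem} with $c=0$ fixed.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The program \eqref{eq:QP} has a unique solution $x^*$. If $B_1,\dots,B_T$ are its blocks, then the numbers
\begin{equation}\label{eq:lambda}
\lambda_i^*\Let s_i\,\frac{\alpha'(B_l)}{s(B_l)}\qquad(i\in B_l,\ l=1,\dots,T)
\end{equation}
are positive and non-increasing.
\item Problem \eqref{eq:problem} has an optimal solution, and its optimal value is
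\[
p^*=-\varphi(x^*)=\sum_{l=1}^T\frac{s(B_l)^2}{\alpha'(B_l)}.
\]
\item A dictionary $D$ is optimal if and only if
\begin{equation}\label{eq:char}
\sum_{i=1}^Kd_id_i^\top=\sum_{i=1}^m\lambda_i^*u_iu_i^\top
\end{equation}
for some orthonormal $u_1,\dots,u_m$ with $\Sigma u_i=\sigma_iu_i$. Another necessary and sufficient condition is
\begin{equation}\label{eq:weighted}
\sum_{i=1}^Kx_i^*\,d_id_i^\top=\Sigma^{1/2}.
\end{equation}
\item The optimal scheme for an optimal dictionary $D$ is $f(v)=D^+v$. It is unique up to null sets of the distribution of $V$.
\item Algorithm \ref{algo} returns an optimal dictionary in polynomial time. Every optimal dictionary is returned for suitable choices in its steps 1 and 3.
\end{enumerate}
\end{theorem}

\subsection{Step II: $c$ is arbitrary}

\begin{theorem}\label{t:two}
Let $\mu\Let\EE[V]$ and $\Sigma\Let\Var(V)$, and consider \eqref{eq:problem} with $c$ free. Every optimal solution has $c=\mu$. Assertions {\rm(i)--(v)} of Theorem \ref{t:one} hold, with the optimal scheme $f(v)=D^+(v-\mu)$.
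\end{theorem}

\begin{algo}\label{algo}
The input is $\Sigma$ and $(\alpha_i)_{i=1}^K$.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Compute $\sigma_1,\dots,\sigma_m$ and choose orthonormal $u_1,\dots,u_m$ with $\Sigma u_i=\sigma_iu_i$.
\item Compute $(\lambda_i)$ by the rule of Subsection \ref{ss:blocks}, and set $M\Let\sum_{i=1}^m\lambda_iu_iu_i^\top$.
\item Choose $w_1,\dots,w_K$ with $\sum_iw_iw_i^\top=M$ whose squared lengths satisfy \eqref{eq:dom}. The default choice is $w_i=\sqrt{\lambda_i}\,u_i$ for $i\le m$ and $w_i=0$ for $i>m$.
\item Rotate $(w_i)$ into a dictionary $D$ by Lemma \ref{l:rot}. Return $D$ and $D^+=D^\top M^+$.
\end{enumerate}
\end{algo}
Running time refers to arithmetic operations, comparisons and square roots of real numbers. As in \cite{SC17b}, the spectral decomposition in step 1 is taken as a subroutine.

\begin{remark}
Theorems \ref{t:one} and \ref{t:two} are Theorems 2.1 and 2.3 of \cite{SC17b}, with \eqref{eq:weighted} added. There $K\ge n$ is assumed, and in the first theorem also $m=n$. Two phrases of \cite[Theorem 2.3]{SC17b} need care. The scheme, printed there as $D^+v$, must be applied to the centered sample. Also, the claim that the algorithm reaches \emph{every} optimal dictionary requires some freedom in the rank-1 decomposition, as the next example shows. Step 3 provides this freedom, and the claim is then an immediate consequence of (iii).
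\end{remark}

\subsection{An example in $\R^2$}
Let $\Sigma=\diag(4,1)$ and $\alpha=(1,1,1)$. Then $x^*=(1,1)$ and $p^*=3$, and $D$ is optimal exactly when $DD^\top=\diag(2,1)$. For any unit vector $d_1$, the matrix $\diag(2,1)-d_1d_1^\top$ is positive semidefinite with trace $2$. By Lemma \ref{l:rot}, applied to its spectral decomposition, it equals $d_2d_2^\top+d_3d_3^\top$ for some unit vectors $d_2,d_3$. So there is a continuum of optimal dictionaries, whereas the default choice in step 3 leaves only the signs of $u_1$ and $u_2$ free.

\section{Mathematical tools and auxiliary results}\label{s:tools}

\subsection{Rank-1 decomposition}
We say that $(b_i)_{i=1}^K$ \emph{dominates} $(\alpha_i)_{i=1}^K$ if
\begin{equation}\label{eq:dom}
\sum_{i=1}^k(b_i-\alpha_i)\ge0\quad\text{for }k=1,\dots,K,\text{ with equality for }k=K.
\end{equation}
The numbers $b_i$ need not be sorted.

\begin{lemma}\label{l:rot}
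If the squared lengths of $w_1,\dots,w_K\in\R^n$ dominate $(\alpha_i)_{i=1}^K$, then a dictionary $D$ with $DD^\top=\sum_iw_iw_i^\top$ can be computed in $O(K(n+K))$ operations. If the $w_i$ already form a dictionary, the procedure leaves them unchanged.
\end{lemma}

\subsection{A rearrangement inequality for traces}

\begin{lemma}\label{l:trace}
Let $Y$ and $S$ be symmetric $n\times n$ matrices with eigenvalues $0\le x_1\le\dots\le x_n$ and $s_1\ge\dots\ge s_n\ge0$, respectively. Then $\tr(YS)\ge\sum_is_ix_i$. If equality holds, there is an orthonormal basis $(u_i)_{i=1}^n$ with $Yu_i=x_iu_i$ and $Su_i=s_iu_i$ for all $i$.
\end{lemma}

\subsection{A candidate for the quadratic program}\label{ss:blocks}
Split $\{1,\dots,m\}$ into intervals from left to right by the following rule. Among the intervals that begin at the first unused index, select the longest one $B$ that minimizes $s(B)/\alpha'(B)$, and set
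\begin{equation}\label{eq:xbar}
\bar x_i\Let\frac{s(B)}{\alpha'(B)}>0\qquad(i\in B).
\end{equation}
With running sums this takes $O(m^2)$ operations. Put $\lambda_i\Let s_i/\bar x_i$, so that $\lambda_i=0$ for $i>m$.

\begin{lemma}\label{l:blocks}
The vector $\bar x$ lies in $\cone$, its blocks are the selected intervals, and $(\lambda_i)_{i=1}^K$ dominates $(\alpha_i)_{i=1}^K$.
\end{lemma}

\section{Proofs of main results}\label{s:main}

\subsection{Proof of Theorem \ref{t:one}}
Let $S\Let\Sigma^{1/2}$ and $Z\Let S^+V$, and let $\Pi$ be the orthogonal projection onto $\image(\Sigma)$. Since $\EE\norm{V-\Pi V}^2=\tr((I-\Pi)\Sigma)=0$, we have
\[
V=SZ\ \text{ almost surely},\qquad \EE[VZ^\top]=S,\qquad \EE[ZZ^\top]=\Pi .
\]

\medskip\noindent\emph{Completing the square.}
Let $x\in\cone$, and let $(D,f)$ be feasible with finite cost. Gram--Schmidt orthogonalization of the columns of $D$, skipping dependent columns and completing to a basis, gives an orthonormal basis $y_1,\dots,y_n$ with $\ip{d_i}{y_j}=0$ for $j>i$. Define
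\[
Y\Let\sum_{j=1}^nx_j\,y_jy_j^\top .
\]
Since $d_i$ has components only along vectors $y_j$ with $x_j\le x_i$,
\begin{equation}\label{eq:atom}
\norm{\Pi Yd_i}^2\le\norm{Yd_i}^2=\sum_{j=1}^nx_j^2\ip{d_i}{y_j}^2\le\alpha_ix_i^2 .
\end{equation}
The constraint $Df(V)=V$ gives $\EE\ip{f(V)}{D^\top YZ}=\EE\ip{V}{YZ}=\tr(YS)$. Moreover $\EE\norm{D^\top YZ}^2=\sum_i\EE\ip{Yd_i}{Z}^2=\sum_i\norm{\Pi Yd_i}^2$. Expanding the square below and using \eqref{eq:phi}, we get
\begin{equation}\label{eq:identity}
\begin{aligned}
\EE\norm{f(V)}^2+\varphi(x)={}&\EE\norm{f(V)-D^\top YZ}^2+2\Bigl(\tr(YS)-\sum_{i=1}^ns_ix_i\Bigr)\\
&+\sum_{i=1}^K\bigl(\alpha_ix_i^2-\norm{\Pi Yd_i}^2\bigr).
\end{aligned}
\end{equation}
The three terms on the right are nonnegative, the second by Lemma \ref{l:trace} and the third by \eqref{eq:atom}. Hence
\begin{equation}\label{eq:lower}
\EE\norm{f(V)}^2+\varphi(x)\ge0\quad\text{for every feasible $(D,f)$ and every $x\in\cone$}.
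\end{equation}

\medskip\noindent\emph{The bound is attained.}
Take $\bar x$ and $\lambda$ from Subsection \ref{ss:blocks}, and let $M\Let\sum_{i=1}^m\lambda_iu_iu_i^\top$ for any orthonormal $u_i$ with $\Sigma u_i=\sigma_iu_i$. By Lemma \ref{l:blocks}, the squared lengths of $\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_m}u_m,0,\dots,0$ dominate $(\alpha_i)$. Lemma \ref{l:rot} therefore gives a dictionary with $DD^\top=M$.

Let $D$ be any dictionary with $DD^\top=M$. Then $\image(D)=\image(\Sigma)$, so the scheme $f(v)=D^+v$ is feasible. Its cost is $\tr(\Sigma M^+)=\sum_{i=1}^m\sigma_i/\lambda_i$, which by \eqref{eq:xbar} equals
\begin{equation}\label{eq:value}
\sum_{i=1}^ms_i\bar x_i=\sum_{B}\frac{s(B)^2}{\alpha'(B)}=\sum_{i=1}^m\alpha_i'\bar x_i^2=-\varphi(\bar x),
\end{equation}
where $B$ runs over the blocks of $\bar x$. Thus $(D,f)$ and $\bar x$ give equality in \eqref{eq:lower}. Varying $(D,f)$ in \eqref{eq:lower} shows that this pair is optimal, and varying $x$ shows that $\bar x$ solves \eqref{eq:QP}.

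As $\varphi$ is strictly convex and $\cone$ is convex, $x^*=\bar x$ is the only solution. So $\lambda_i^*=\lambda_i=s_i/x_i^*$, which is positive and non-increasing for $i\le m$. This proves (i), (ii) and the sufficiency of \eqref{eq:char}.

\medskip\noindent\emph{The case of equality.}
Let $(D,f)$ be optimal and take $x=x^*$. Then all three terms on the right of \eqref{eq:identity} vanish. The first gives $f(V)=D^\top YZ$ almost surely. The third gives equality throughout \eqref{eq:atom}, that is, $\Pi Yd_i=Yd_i=x_i^*d_i$ for all $i$. Consequently
\[
S=\EE[Df(V)Z^\top]=DD^\top Y\Pi=DD^\top Y=\sum_{i=1}^Kx_i^*\,d_id_i^\top,
\]
which is \eqref{eq:weighted}. By Lemma \ref{l:trace}, the second term gives an orthonormal basis with $Yu_i=x_i^*u_i$ and $Su_i=s_iu_i$. All $x_i^*$ are positive, so
\[
DD^\top=SY^{-1}=\sum_{i=1}^m\frac{s_i}{x_i^*}\,u_iu_i^\top,
\]
which is \eqref{eq:char}. The matrix $Y$ does not depend on $f$, so any two optimal schemes for $D$ agree almost surely. We saw above that $v\mapsto D^+v$ is one of them, and (iv) follows.

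Conversely, suppose that a dictionary satisfies \eqref{eq:weighted}. The scheme with components $f_i(v)=x_i^*\ip{d_i}{S^+v}$ has $Df(V)=SZ=V$ almost surely. Its cost is $\sum_i(x_i^*)^2\norm{\Pi d_i}^2\le\sum_i\alpha_i(x_i^*)^2$, and the last sum is $p^*$ by \eqref{eq:value}. This completes (iii).

\medskip\noindent\emph{The algorithm.}
We have seen that the default choice in step 3 is admissible. Every output satisfies \eqref{eq:char} and is therefore optimal. Steps 2--4 take $O(K^2+n^2K)$ operations. Finally, given an optimal $D$, choose the $u_i$ from \eqref{eq:char} in step 1 and $w_i=d_i$ in step 3; the output is then $D$. This proves (v). \qed

\subsection{Proof of Theorem \ref{t:two}}
Let $(c,D,f)$ be feasible with finite cost, and put $r\Let\EE[f(V)]$. Taking expectations in the constraint gives $Dr=\mu-c$. Hence $(\mu,D,f-r)$ is feasible, and its cost is lower by $\norm{r}^2$, which is positive if $c\ne\mu$. Fixing $c=\mu$ therefore changes neither the optimal value nor the set of optimal solutions. Now apply Theorem \ref{t:one} to $V-\mu$. \qed

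\section{Proofs of auxiliary results}\label{s:aux}

\subsection{Proof of Lemma \ref{l:rot}}
Put $b_i\Let\norm{w_i}^2$ and use induction on $K$. If $b_1=\alpha_1$, as is the case when $K=1$, take $d_1\Let w_1$ and continue with $w_2,\dots,w_K$.

Otherwise $b_1>\alpha_1$. The last two conditions in \eqref{eq:dom} give $b_K\le\alpha_K\le\alpha_1$, so there is a least index $j\ge2$ with $b_j\le\alpha_1$. The quadratic
\[
\norm{\tau w_1+w_j}^2-\alpha_1(1+\tau^2)=(b_1-\alpha_1)\tau^2+2\ip{w_1}{w_j}\tau+(b_j-\alpha_1)
\]
has positive leading coefficient and nonpositive constant term, so its roots are real. Let $\tau$ be the larger root, and replace the pair $w_1,w_j$ by
\[
d_1\Let\frac{\tau w_1+w_j}{\sqrt{1+\tau^2}},\qquad w_j'\Let\frac{w_1-\tau w_j}{\sqrt{1+\tau^2}} .
\]
This preserves $\sum_iw_iw_i^\top$, and it gives $\norm{d_1}^2=\alpha_1$ and $\norm{w_j'}^2=b_1+b_j-\alpha_1$. The partial sums in \eqref{eq:dom} with $k\ge j$ are unchanged. Those with $k<j$ remain nonnegative, because $b_i>\alpha_1\ge\alpha_i$ for $1<i<j$. We are now in the first case. Each of the $K$ stages takes $O(n+K)$ operations. \qed

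\begin{remark}
For pairwise orthogonal $w_i$ this is the rotation of \cite[Algorithms 2 and 3]{SC17b}. Those algorithms also sort the remaining vectors by decreasing length after each stage. Sorting can only increase the partial sums in \eqref{eq:dom}, so the same proof shows their correctness.
\end{remark}

\subsection{Proof of Lemma \ref{l:trace}}
Fix orthonormal eigenbases of $Y$ and $S$, ordered as their eigenvalues are. Let $Q_k$ and $P_k$ be the orthogonal projections onto the spans of the first $k$ vectors of these two bases, respectively. With $x_0\Let0$ and $s_{n+1}\Let0$,
\begin{equation}\label{eq:layers}
Y=\sum_{k=0}^{n-1}(x_{k+1}-x_k)(I-Q_k),\qquad S=\sum_{j=1}^n(s_j-s_{j+1})P_j .
\end{equation}
Expand $\tr(YS)$ accordingly. If the two bases coincided, we would have $\tr(Q_kP_j)=\min(j,k)$ and the result would be $\sum_is_ix_i$. Subtracting the two expansions gives
\[
\tr(YS)-\sum_{i=1}^ns_ix_i=\sum_{k,j}(x_{k+1}-x_k)(s_j-s_{j+1})\bigl(\min(j,k)-\tr(Q_kP_j)\bigr).
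\]
The last factor equals $\norm{(I-Q_k)P_j}_F^2$ if $j\le k$, and $\norm{(I-P_j)Q_k}_F^2$ if $k\le j$. It is thus nonnegative, which proves the inequality, and it vanishes only if one of $\image(P_j)$ and $\image(Q_k)$ contains the other.

In the case of equality, the images of those $P_j$ and $Q_k$ that have nonzero coefficients in \eqref{eq:layers} therefore form a chain of subspaces. Choose an orthonormal basis $(u_i)$ such that each member of the chain is spanned by an initial segment of the basis. Then \eqref{eq:layers} gives $Yu_i=x_iu_i$ and $Su_i=s_iu_i$. \qed

\subsection{Proof of Lemma \ref{l:blocks}}
Let $B$ and $B'$ be consecutive selected intervals. If the ratio \eqref{eq:xbar} of $B'$ were at most that of $B$, so would be the ratio of $B\cup B'$, contrary to the choice of $B$ as the longest minimizer. So the ratios increase strictly, which proves the first two assertions.

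For an initial segment $A$ of a selected interval $B$, minimality gives $s(A)/\alpha'(A)\ge s(B)/\alpha'(B)$. This says that $\lambda(A)\ge\alpha'(A)$, with equality for $A=B$. Summing over the intervals, we obtain $\sum_{i\le k}\lambda_i\ge\sum_{i\le k}\alpha_i$ for $k<m$, and $\sum_{i\le k}\lambda_i=\sum_{i\le m}\alpha_i'=\sum_{i\le K}\alpha_i$ for $m\le k\le K$. Hence $(\lambda_i)$ dominates $(\alpha_i)$. \qed

\end{document}
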